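\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Seq}{\mathbb{S}}
\newcommand{\setint}[1]{[\hspace{-0.5mm}[#1]\hspace{-0.5mm}]}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\QU}[1]{\mathcal{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Mov}{Mov}
\DeclareMathOperator{\pdim}{pdim}

\begin{document}

\title{A Cube-Root Law for the Insertion and Deletion Correcting Capability of Stabilizer Codes}
\author{Claude}
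\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum code corrects $t$ deletion errors exactly when it corrects a total of $t$ insertion and deletion errors.
This paper determines, up to absolute constant factors, the redundancy that stabilizer codes need for the exact correction of a fixed fraction of these errors.
For qubit stabilizer codes, and more generally for $\F_l$-linear ones, the minimum redundancy for $\delta n$ errors lies between $\delta^{1/3}n/256$ and $11\delta^{1/3}n$, for every fixed $0<\delta\le 1/9$ and all sufficiently large lengths $n$.
General quantum codes need only $O(\delta\log(1/\delta))n$.
Hence, for small $\delta$, nonadditive codes have a strictly higher asymptotic rate than all such stabilizer codes.
The same method shows that long classical affine codes of rate $1-\varepsilon$ correct only an $O(\varepsilon^3)$ fraction of deletions, so the construction of Cheng, Guruswami, Haeupler, and Li is optimal up to a constant factor.
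In addition, we show that the quantum insdel distance does not obey this law: there are stabilizer codes whose distance far exceeds the number of errors from which they can be recovered.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} classical coding theory, linearity is expensive when the errors are insertions and deletions (insdel errors).
A linear code correcting one deletion has rate at most $1/2$ \cite{AFC}.
A coset of a linear code, called an {\it affine code}, can contain fixed marker symbols and escapes this bound.
Cheng, Guruswami, Haeupler, and Li \cite{CGHL} constructed binary affine codes of rate $1-\varepsilon$ that correct a fraction of order $\varepsilon^3$ of insdel errors.
Unrestricted codes of the same rate correct a fraction of order $\varepsilon/\log(1/\varepsilon)$ \cite{Lev}.
To our knowledge, it was not known whether this gap is necessary.

In quantum coding theory, the counterparts of affine codes are the stabilizer codes.
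Against ordinary errors on a fraction $\delta$ of $n$ qubits, they attain the redundancy $O(\delta\log(1/\delta))n$ of the Gilbert--Varshamov bound \cite{CRSS}.
For insdel errors, the basic theory was completed only recently.
Shibayama and Ouyang \cite{SO} proved that deletions are equivalent to insertions of separable states, and Bulled and Ouyang \cite{BO} studied the equivalence for permutation-invariant codes.
Nakamura, Sato, and Nozaki \cite{NSN} proved it for all insertion channels and all codes.
They also introduced a quantum insdel distance.
The insdel correcting capability of a quantum code is therefore a single number, and it is natural to ask how large this number can be for a stabilizer code of a given rate.

Earlier work on high rates consists of constructions.
Matsumoto and Hagiwara \cite{MH} turned erasure codes into deletion codes by enlarging the qudits.
Hagiwara \cite{Hag} placed fixed marker qubits between the symbols of a quantum Reed--Solomon code.
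The resulting stabilizer codes have rate approaching $1$ for a fixed number of deletions, but their relative distance vanishes; see \cite{SNN} for their decoding under composite errors.
Qubit codes for a constant fraction of errors were given by Leahy, Touchette, and Yao \cite{LTY}, who re-encode the data by a non-affine map, and by Elimelech, Albert, and Barg \cite{EAB}, who partition classical deletion codes.
We know of no earlier bound that separates the rate of stabilizer insdel codes from that of general ones.

This paper answers the question, up to constant factors, for exact correction of a fixed fraction of errors.
Fix a prime power $l$ and $0<\delta\le1/9$.
Let $r_{\mathrm{stab}}$ be the minimum redundancy of an $\F_l$-linear stabilizer code of length $n$ that corrects $\lfloor\delta n\rfloor$ insdel errors.
For prime $l$, and in particular for qubits, every stabilizer code is $\F_l$-linear.
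We prove that, for all sufficiently large $n$,
\begin{align}
  \tfrac{1}{256}\,\delta^{1/3}\,n \;<\; r_{\mathrm{stab}} \;\le\; 11\,\delta^{1/3}\,n .
  \label{eq:main}
\end{align}
The lower bound is the main result, and it includes degenerate codes.
The upper bound adapts the markers of \cite{CGHL}.
For fixed small $\delta$ and large $n$, we obtain the following consequences.
\begin{itemize}
  \item Nonadditive codes beat all these stabilizer codes in rate, because general codes attain redundancy $O(\delta\log(1/\delta))n$ (Corollary~\ref{coro:main}).
  \item A qubit encoder made of Clifford and single-qubit gates needs linearly many non-Clifford gates to beat the lower bound by a constant factor (Corollary~\ref{coro:magic}).
  \item A classical affine code over any field needs redundancy greater than $\delta^{1/3}n/128$ (Theorem~\ref{theo:affine}). Thus the exponent $3$ in \cite{CGHL} is optimal.
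\end{itemize}
We also construct stabilizer codes of redundancy $O(\delta\log(1/\delta))n$ whose quantum insdel distance exceeds $2\lfloor\delta n\rfloor$ (Theorem~\ref{theo:dist}).
By Eq.~\eqref{eq:main}, they can be recovered from only $O(\delta^3\log^3(1/\delta))n$ errors.
It was noted in \cite{NSN} that the distance need not give a recovery operator; this shows that the gap is polynomial in $\delta$ even for stabilizer codes.

The rest of the paper is organized as follows.
Section~\ref{sec:pre} fixes the notation and recalls known results.
Section~\ref{sec:align} proves a theorem of linear algebra, which is the core of the paper.
Section~\ref{sec:conv} derives the lower bounds from it, and Section~\ref{sec:ach} gives the matching codes.
Section~\ref{sec:dist} treats the quantum insdel distance, and Section~\ref{sec:concl} concludes the paper.

\section{Preliminary}
\label{sec:pre}
This section introduces stabilizer codes and insdel errors, and states the two known theorems that we use.

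\subsection{Notations}
For $a,b\in\Z$, let $\setint{a,b}:=\{i\in\Z\mid a\le i\le b\}$ and $\setint{n}:=\setint{1,n}$.
Let $\F$ be a field.
For $Y\subset\setint{n}$, we write $\F^Y$ for the space of vectors in $\F^n$ whose support lies in $Y$.
The restriction $u|_Y\in\F^Y$ of $u\in\F^n$ is obtained by setting the other components to zero.
For a subspace $U\subset\F^n$, let $U|_Y:=\{u|_Y\mid u\in U\}$, and let $U^\perp$ be the dual of $U$ under $u\cdot v:=\sum_iu_iv_i$.
An affine code is a set $x_0+U^\perp$.
Its {\it redundancy} is $\dim U$, and the elements of $U$ are its {\it checks}.
For $t\le\delta n$ and $0<\delta\le1$, we use the standard estimate
\begin{align}
  \log_2\tbinom nt\le\delta n\log_2(\mathrm e/\delta).
  \label{eq:binom}
\end{align}

\subsection{Quantum Codes and Stabilizer Codes \cite{CRSS,KKKS}}
In all quantum statements, $l$ is a prime power and $\F=\F_l$.
A quantum code is a nonzero subspace $\QU C\subset(\C^l)^{\otimes n}$.
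We denote its orthogonal projector by $\Pi$ and call $n-\log_l\dim\QU C$ its {\it redundancy}.

Fix a nontrivial additive character $\chi$ of $\F$.
For $a,b,x\in\F^n$, define
\begin{align*}
  \mat X^a\ket x:=\ket{x+a},\qquad
  \mat Z^b\ket x:=\chi(b\cdot x)\ket x,\qquad
  \mat W_{(a,b)}:=\mat X^a\mat Z^b .
\end{align*}
The support of $(a,b)$ is $\supp a\cup\supp b$.
The operators $\mat W_v$, $v\in\F^{2n}$, form an orthogonal basis of the operators on $(\C^l)^{\otimes n}$.
They satisfy $\mat W_v\mat W_{v'}=\chi(\langle v,v'\rangle)\mat W_{v'}\mat W_v$, where $\langle(a,b),(a',b')\rangle:=b\cdot a'-a\cdot b'$.
For an $\F$-linear subspace $S\subset\F^{2n}$, let $S^*$ be its dual under this form.
We call $S$ {\it isotropic} if $S\subset S^*$.

A {\it stabilizer code} is a joint eigenspace of $\{\mat W_v\mid v\in S\}$ for an isotropic $S$, with any eigenvalues.
Its redundancy is $\dim S$.
The operator $\mat W_v$ acts on the code as a scalar if $v\in S$, and $\Pi\mat W_v\Pi=0$ if $v\notin S^*$.

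\begin{defi}
  Expand the projector of a quantum code $\QU C$ as $\Pi=\sum_v\gamma_v\mat W_v$.
  The {\it Pauli dimension} $\pdim\QU C$ is the dimension of the $\F$-linear span of $\{v\mid\gamma_v\ne0\}$.
\end{defi}

For a stabilizer code, $\gamma_v\neq0$ iff $v\in S$.
Hence its Pauli dimension equals its redundancy.

\subsection{Deletion and Insertion Errors}
For $P\subset\setint n$, the deletion error $\QU D_P$ traces out the qudits in $P$ and keeps the others in their order.
Its Kraus operators $\mat D_{P,a}$, $a\in\F^P$, map $\ket x$ to the basis vector with the components in $P$ removed if $x|_P=a$, and to $0$ otherwise.
An insertion error at $Q$ is a quantum channel $\QU I_Q$ such that $\QU D_Q\circ\QU I_Q$ is the identity.
A code {\it corrects} a family of errors if one recovery channel exactly restores every code state after each error of the family.

\begin{theo}[\cite{KL,SO,NSN}]
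  \label{theo:KL}
  For a quantum code $\QU C$, the following are equivalent.
  \begin{enumerate}
    \item $\QU C$ corrects $t$ deletion errors.
    \item $\Pi\,\mat D_{P',b}^\dagger\mat D_{P,a}\,\Pi\in\C\,\Pi$ for all $P,P'$ of size $t$ and all $a\in\F^P$, $b\in\F^{P'}$.
    \item $\QU C$ corrects a total of at most $t$ insertion and deletion errors.
  \end{enumerate}
\end{theo}

By Theorem~\ref{theo:KL}, it suffices to treat deletion errors.
The next theorem provides general codes.

\begin{theo}[{\cite[Theorem 4]{KLV}}]
  \label{theo:KLV}
  Let $\QU J$ be a $D$-dimensional space of operators on $\C^N$ that contains the identity and is closed under adjoints.
  Then there is a code of dimension at least $N/(D(D+1))$ such that $\Pi\mat E\Pi\in\C\,\Pi$ for all $\mat E\in\QU J$.
\end{theo}

\section{Alignments That Evade Linear Checks}
\label{sec:align}
This section shows that a small space of checks cannot notice a suitable large shift of the positions.
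Here $\F$ is an arbitrary field.

\subsection{Definition and Statement}
An {\it alignment} is an increasing bijection $\mu:A\to A'$ between two subsets of $\setint n$.
Its {\it cost} is $n-|A|$.
Thus an alignment of cost $t$ is the same as a pair of deletion patterns $P=\setint n\setminus A$ and $P'=\setint n\setminus A'$ of size $t$.
Define
\begin{align*}
  \Fix(\mu):=\{i\in A\mid\mu(i)=i\},\qquad \Mov(\mu):=A\setminus\Fix(\mu).
\end{align*}
For $u\in\F^A$, define $\mu u\in\F^{A'}$ by $(\mu u)_{\mu(i)}=u_i$.
An increasing bijection from a finite set to itself is the identity.
Hence $\mu$ maps no nonempty subset of $\Mov(\mu)$ onto itself, and
\begin{align}
  z\in\F^{\Mov(\mu)},\ z\ne0\ \Rightarrow\ z\text{ and }\mu z\text{ are linearly independent}.
  \label{eq:nofix}
\end{align}

\begin{defi}
  For a subspace $U\subset\F^n$, let $K(\mu):=\{u\in U\cap\F^A\mid\mu u\in U\}$.
  We say that $\mu$ {\it evades} $U$ if $\mu u=u$ for all $u\in K(\mu)$.
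\end{defi}

\begin{exam}
  \label{exam:marker}
  Let $U=\F^Y$, so that the checks fix the symbols at a set $Y$ of markers.
  Then $\mu$ evades $U$ iff it moves no marker onto a marker.
  If $Y$ is a random set of density $\varepsilon$, shifting an interval of length $\varepsilon n$ by one position moves about $\varepsilon^3n$ markers onto markers.
  Removing these from $A$ gives an evading alignment of cost about $\varepsilon^3n$.
\end{exam}

The following theorem shows that no space of checks does better than this example by more than a constant factor, however long and overlapping the checks are.

\begin{theo}
  \label{theo:align}
  Let $m\ge3$ be an integer, $q:=m^{2m+4}$, and $r:=n/(64m)$.
  Suppose that $r\ge m^{4q}$.
  For every subspace $U\subset\F^n$ with $\dim U\le r$, there is an alignment $\mu$ that evades $U$, has cost at most $3n/m^3$, and satisfies $|\Mov(\mu)|\ge16r$.
\end{theo}

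We will shift two disjoint regions $J_1$ and $J_2$ by random amounts.
The shift in each region restricts the checks in $K(\mu)$ so strongly that few of them survive in the other region.
Section~\ref{sec:shift} counts the survivors, and Section~\ref{sec:region} finds the regions.

\subsection{Random Shifts}
\label{sec:shift}
Let $\Seq$ be the space of finitely supported sequences $\Z\to\F$, and let $T$ be the shift by one position to the right.
All subspaces in this subsection are finite-dimensional.
Fix a positive integer $w$.
A subspace $N\subset\Seq$ is {\it $\gamma$-sparse} if $\dim N|_I\le\gamma w$ for every interval $I$ of $w$ integers.
Shifts and subspaces of a $\gamma$-sparse space are $\gamma$-sparse.
The sum of a $\gamma$-sparse space and a $\gamma'$-sparse space is $(\gamma+\gamma')$-sparse.

\begin{lem}
  \label{lem:coll}
  Let $N$ be $\gamma$-sparse, let $H$ be $\beta$-sparse, and let $H\subset R\subset\Seq$.
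  If $d$ is uniform on $\setint{0,w-1}$, then
  \begin{align*}
    \E\dim(T^dN\cap R)\le\beta\dim N+\gamma(\dim R-\dim H).
  \end{align*}
\end{lem}

\begin{IEEEproof}
  Let $\Lambda(N):=\{\min\supp u\mid u\in N,\ u\neq0\}$.
  Gaussian elimination gives $|\Lambda(N)|=\dim N$ and $|\Lambda(N)\cap I|\le\dim N|_I$ for every interval $I$.
  Moreover, $\Lambda(H)\subset\Lambda(R)$ and $\Lambda(T^dN\cap R)\subset(\Lambda(N)+d)\cap\Lambda(R)$.
  For each $i\in\Lambda(N)$, the probability of $i+d\in\Lambda(H)$ is at most $\beta$.
  For each $j\in\Lambda(R)\setminus\Lambda(H)$, the probability of $j-d\in\Lambda(N)$ is at most $\gamma$.
  Adding these probabilities gives the lemma.
\end{IEEEproof}

The next lemma is the key estimate.
In it, an {\it array} is a sequence $u=(u_j)_{j\in\Z}$ of rows $u_j\in\Seq$, only finitely many of which are nonzero.

\begin{lem}
  \label{lem:shift}
  Let $\alpha:=1/(4m)$.
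  For $j\in\Z$, let $M_j\subset\Seq$ be $\alpha$-sparse and let $H_j\subset\Seq$ be $\frac14$-sparse, where all but finitely many $M_j$ are zero.
  Let $W$ be a space of arrays.
  Suppose that $W$ has a subspace $W_0$ of codimension at most $\Delta$ such that $u_j\in H_j$ for all $u\in W_0$ and all $j$.
  Let $d_j$, $j\in\Z$, be independent and uniform on $\setint{0,w-1}$, and let $X$ be the space of $u\in W$ that satisfy
  \begin{align}
    u_j-T^{d_j}u_{j-1}\in M_j
    \label{eq:row}
  \end{align}
  for all $j$.
  Then $\E\dim X\le15\alpha B$, where $B:=\Delta+\sum_j\dim M_j$.
\end{lem}

\begin{IEEEproof}
  Define $W^{>i}:=\{u\in W\mid u_j=0\text{ for all }j\le i\}$ and $L_j:=\{u_j\mid u\in W^{>j-1}\}$.
  Define $L_j^0$ in the same way from $W_0$.
  Then $\sum_j\dim L_j=\dim W$, $\sum_j\dim L^0_j=\dim W_0$, and $L_j^0\subset L_j\cap H_j$.
  Hence $\Delta_j:=\dim(L_j+H_j)-\dim H_j$ is at most $\dim L_j-\dim L_j^0$, and $\sum_j\Delta_j\le\Delta$.

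  For $i\in\Z$ and $j\in\setint{0,m}$, define
  \begin{align*}
    X_{i,j}:=\{(u_{i+1},\dots,u_{i+j})\mid u\in W^{>i}\text{ satisfies Eq.~\eqref{eq:row} at the rows }i+1,\dots,i+j\}.
  \end{align*}
  Let $N_{i,j}$ be the projection of $X_{i,j}$ to its last row, with $N_{i,0}:=0$.
  Put $n_{i,j}:=\dim N_{i,j}$ and $k_{i,j}:=\dim X_{i,j}-n_{i,j}$.
  These objects depend only on $d_{i+1},\dots,d_{i+j}$.
  By Eq.~\eqref{eq:row}, $N_{i,j}$ lies in a sum of shifts of $M_{i+1},\dots,M_{i+j}$.
  Since $j\alpha\le1/4$, it is $\frac14$-sparse.

  Now fix $i$ and $j<m$, put $p:=i+j+1$, and condition on $d_{i+1},\dots,d_{p-1}$.
  The space
  \begin{align*}
    R':=\{u_p\mid u\in W^{>i},\ (u_{i+1},\dots,u_{p-1})\in X_{i,j}\}
  \end{align*}
  contains $L_p$ with codimension at most $\dim X_{i,j}$.
  Thus $R:=R'+H_p+M_p$ does not depend on $d_p$ and satisfies
  \begin{align*}
    \dim R-\dim H_p\le\Delta_p+n_{i,j}+k_{i,j}+\dim M_p .
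  \end{align*}
  Every element of $X_{i,j+1}$ has $T^{d_p}u_{p-1}\in u_p+M_p\subset R$, and it has $T^{d_p}u_{p-1}\in M_p$ if $u_p=0$.
  Therefore,
  \begin{align*}
    n_{i,j+1}&\le\dim M_p+\dim(T^{d_p}N_{i,j}\cap R),\\
    k_{i,j+1}&\le k_{i,j}+\dim(T^{d_p}N_{i,j}\cap M_p).
  \end{align*}
  We apply Lemma~\ref{lem:coll} to the pairs $H_p\subset R$ and $M_p\subset M_p$.
  The conditional expectations over $d_p$ then satisfy
  \begin{align*}
    \E\, n_{i,j+1}&\le\tfrac54\dim M_p+\tfrac14\Delta_p+\tfrac12n_{i,j}+\tfrac14k_{i,j},\\
    \E\, k_{i,j+1}&\le k_{i,j}+\alpha n_{i,j}.
  \end{align*}
  Take full expectations and sum over $i\in\Z$; only finitely many terms are nonzero.
  For $\nu_j:=\sum_i\E\,n_{i,j}$ and $\kappa_j:=\sum_i\E\,k_{i,j}$, we get $\nu_0=\kappa_0=0$ and
  \begin{align*}
    \nu_{j+1}\le\tfrac54B+\tfrac12\nu_j+\tfrac14\kappa_j,\qquad
    \kappa_{j+1}\le\kappa_j+\alpha\nu_j .
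  \end{align*}
  Since $\frac54+\frac32+\frac3{16}<3$, induction gives $\nu_j\le3B$ and $\kappa_j\le3\alpha jB\le\frac34B$ for all $j\le m$.

  Finally, $(X\cap W^{>i})/(X\cap W^{>i+m})$ embeds in $X_{i,m}$.
  Summing over the indices $i$ in one residue class modulo $m$ bounds $\dim X$.
  Summing over all $m$ classes gives $m\dim X\le\sum_i\dim X_{i,m}$.
  Hence $\E\dim X\le(\nu_m+\kappa_m)/m\le15\alpha B$.
\end{IEEEproof}

\subsection{Choice of the Regions}
\label{sec:region}
An {\it $L$-block} is an interval $\setint{(i-1)L+1,iL}\subset\setint n$ with $i$ an integer.
For $Y\subset\setint n$, let $U^Y:=\{u\in U\mid u|_Y=0\}$.
The following lemma finds a scale $w$ at which the relevant spaces are sparse.
Its proof chooses nested ranges of scales, in the manner of the strong regularity lemma \cite{AFKS}.

\begin{lem}
  \label{lem:region}
  Under the assumptions of Theorem~\ref{theo:align}, there exist a positive integer $w$, disjoint sets $J_1,J_2\subset\setint n$, and subspaces $V,U_1,U_2$ of $U$ with the following properties, where $J:=J_1\cup J_2$ and $i=1,2$.
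  \begin{enumerate}
    \item $J_i$ is a union of $m^4w$-blocks, and $16r\le|J_i|\le17r$.
    \item $V$ is a subspace of $U\cap\F^J$ of codimension at most $2r/m^2$.
    \item $U_i$ is a subspace of $U^{J_i}$ of codimension at most $4r/m$.
    \item Every $w$-block $I\subset J$ satisfies $\dim V|_I\le w/(8m)$ and $\dim U_i|_I\le w/8$.
  \end{enumerate}
\end{lem}

\begin{IEEEproof}
  For $j\in\setint{0,q}$, a {\it set of level $j$} is a union of $m^{4j}$-blocks.
  Such a set also has every lower level.
  Let $f(Y):=\dim U|_Y$.
  For $R\subset\setint n$ and $\lambda>0$, define
  \begin{align*}
    \phi_j(R,\lambda):=\max\{f(Y)-\lambda|Y|\mid Y\subset R\text{ has level }j\}.
  \end{align*}
  This number lies in $[0,r]$.
  It is nonincreasing in $j$ and nondecreasing in $R$.

  We first prove a claim.
  Let $G\subset R$ have level $j$ and satisfy $f(G)-\lambda|G|\ge\phi_j(R,\lambda)-\eta$.
  Then $U^G$ has a subspace of codimension at most $2\eta$ whose restriction to each $m^{4j}$-block $I\subset R$ has dimension at most $2\lambda|I|$.
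  Indeed, add to $G$, one at a time, such blocks $I$ that increase $f$ by more than $2\lambda|I|$, until none remains.
  Let $G'$ be the result and $c:=f(G')-f(G)$.
  We have $c\ge2\lambda|G'\setminus G|$ by construction, and $c-\lambda|G'\setminus G|\le\eta$ by the assumption on $G$.
  Thus $c\le2\eta$.
  The space $U^{G'}$ has codimension $c$ in $U^G$, and $\dim U^{G'}|_I=f(G'\cup I)-f(G')\le2\lambda|I|$.
  This proves the claim.

  Let $R_0$ be the union of all $m^{4q}$-blocks, so that $|R_0|\ge n-r$.
  Put $\lambda_0:=1/(16m)$, $\lambda_k:=1/16$ for $k\ge1$, and $\setint{a_{-1},b_{-1}}:=\setint{0,q}$.
  For $k=0,1,\dots,m+1$, perform the following steps.
  \begin{itemize}
    \item Cut the range $[a_{k-1},b_{k-1}]$ into $m^2$ consecutive ranges of equal length.
    By monotonicity, one of them, $[a_k,b_k]$, satisfies $\phi_{a_k}(R_k,\lambda_k)-\phi_{b_k}(R_k,\lambda_k)\le r/m^2$.
    \item Let $G_k$ attain $\phi_{b_k}(R_k,\lambda_k)$.
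    Since this maximum is nonnegative, $|G_k|\le r/\lambda_k$.
    \item Put $Y_0:=G_0$.
    For $k\ge1$, enlarge $G_k$ to a set $Y_k\subset R_k$ of level $b_k$ with $16r\le|Y_k|\le17r$.
    Put $R_{k+1}:=R_k\setminus Y_k$.
  \end{itemize}
  The enlargement is possible because $R_k$ has level $b_k$, every block has length at most $r$, and $|R_k|\ge n-r-16mr-17mr\ge17r$.

  Since $q=(m^2)^{m+2}$, the last range has the form $[a,a+1]$ with $a$ an integer, and it lies in all earlier ranges.
  Put $w:=m^{4a}$.
  Every $Y_k$ has level $a+1$, and
  \begin{align}
    f(G_k)-\lambda_k|G_k|\ge\phi_a(R_k,\lambda_k)-r/m^2 .
    \label{eq:nearopt}
  \end{align}
  The numbers $\phi_a(R_k,1/16)$, $k\in\setint{m+1}$, are nonincreasing and lie in $[0,r]$.
  Hence some $k\in\setint m$ satisfies $\phi_a(R_k,1/16)-\phi_a(R_{k+1},1/16)\le r/m$.
  Put $J_1:=Y_k$ and $J_2:=Y_{k+1}$.

  By Eq.~\eqref{eq:nearopt}, the claim applies to both $G_k$ and $G_{k+1}$, with $R=R_k\supset J$, $j=a$, $\lambda=1/16$, and $\eta=2r/m$.
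  Intersecting the two resulting subspaces with $U^{J_1}\subset U^{G_k}$ and $U^{J_2}\subset U^{G_{k+1}}$ gives $U_1$ and $U_2$.
  The claim also applies to $G_0$, with $R=R_0$, $j=a$, $\lambda=1/(16m)$, and $\eta=r/m^2$.
  Since $J$ is disjoint from $G_0$, we have $U\cap\F^J\subset U^{G_0}$.
  Intersecting the resulting subspace with $U\cap\F^J$ gives $V$.
\end{IEEEproof}

\subsection{Construction of the Alignment}
\begin{IEEEproof}[Proof of Theorem~\ref{theo:align}]
  Take $w,J_1,J_2,V,U_1,U_2$ from Lemma~\ref{lem:region}, and put $s:=m^2w$.
  Cut each $m^4w$-block of $J$ into $m^2$ intervals of length $s$, called rows.
  Number the rows of $J_1$ from left to right, and do the same separately for $J_2$.
  Identifying each row with $\setint s$, we regard a vector on $J_i$ as an array; rows with other indices are zero.
  To each row index $j$ of each of the two regions, attach an independent $d_j$ that is uniform on $\setint{0,w-1}$.

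  Define $\mu$ as follows.
  Outside $J$, it is the identity.
  Within each $m^4w$-block of $J$, the last row and the last $w$ positions of every other row are excluded from $A$.
  The remaining $c$-th position of row $j-1$ is mapped to the $(c+d_j)$-th position of row $j$.
  This map is increasing, and $\Mov(\mu)=A\cap J$.
  Its cost is at most
  \begin{align*}
    \frac{|J|}{m^4w}(s+m^2w)=\frac{2|J|}{m^2}\le\frac{68r}{m^2}.
  \end{align*}

  For $u\in K(\mu)$, the vector $\mu u-u$ lies in $U\cap\F^J$.
  Hence $K':=\{u\in K(\mu)\mid\mu u-u\in V\}$ has codimension at most $2r/m^2$ in $K(\mu)$.
  Let $M_j$ be the restriction of $V$ to row $j$.
  An interval of length $w$ meets at most two $w$-blocks, so $M_j$ is $1/(4m)$-sparse.
  In each of the two regions, $\sum_j\dim M_j\le17r/(8m)$.
  Row $j$ of $\mu u-u$ equals $T^{d_j}u_{j-1}-u_j$.
  This also holds across the boundaries of the blocks, because $u$ vanishes on the last row of each block.
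  Therefore, for every $u\in K'$, both arrays $u|_{J_1}$ and $u|_{J_2}$ satisfy Eq.~\eqref{eq:row} for all $j\in\Z$.

  Condition on the shifts of $J_1$.
  Let $Q$ be the space of all vectors on $J_1$ that satisfy Eq.~\eqref{eq:row}.
  Such a vector is determined by the left-hand sides of Eq.~\eqref{eq:row}, so $\dim Q\le17r/(8m)$.
  Define
  \begin{align*}
    W:=\{u|_{J_2}\mid u\in U,\ u|_{J_1}\in Q\},\qquad W_0:=U_1|_{J_2}.
  \end{align*}
  These spaces do not depend on the shifts of $J_2$.
  The codimension of $W_0$ in $W$ is at most $\Delta:=4r/m+17r/(8m)$.
  The restriction $H_j$ of $U_1$ to row $j$ of $J_2$ is $\frac14$-sparse.
  Moreover, $K'|_{J_2}$ lies in the space $X$ of Lemma~\ref{lem:shift}.
  Since $B\le33r/(4m)$, that lemma gives
  \begin{align*}
    \E\dim K'|_{J_2}\le\frac{15}{4m}\cdot\frac{33r}{4m}\le\frac{31r}{m^2}.
  \end{align*}
  Exchanging the two regions gives the same bound for $J_1$.
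  Thus some choice of the shifts satisfies $\dim K(\mu)|_J\le(2+31+31)r/m^2=64r/m^2$.

  Fix this choice.
  There is a set $Y\subset A\cap J$ of size $\dim K(\mu)|_J$ such that every $u\in K(\mu)$ that vanishes on $Y$ vanishes on $J$.
  Let $\mu'$ be the restriction of $\mu$ to $A\setminus Y$.
  Every element of $K(\mu')$ lies in $K(\mu)$ and vanishes on $Y$, so it vanishes on $J$ and is fixed by $\mu'$.
  Hence $\mu'$ evades $U$.
  Its cost is at most $132r/m^2\le3n/m^3$, and $|\Mov(\mu')|\ge32r-132r/m^2\ge16r$.
\end{IEEEproof}

\section{Limits on the Correcting Capability of Stabilizer and Affine Codes}
\label{sec:conv}
This section proves the lower bounds.
We use Theorem~\ref{theo:align} in the following form.

\begin{lem}
  \label{lem:use}
  For every $0<\delta\le1/9$, there is $n_0(\delta)$ with the following property.
  Let $\F$ be any field, $n\ge n_0(\delta)$, and $U\subset\F^n$ a subspace with $\dim U\le\delta^{1/3}n/128$.
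  Then there exist an alignment $\mu$ of cost at most $\lfloor\delta n\rfloor$ that evades $U$, and a vector $z\in\F^A$ such that
  \begin{align}
    z\in U^\perp,\qquad\mu z\in U^\perp,\qquad\mu z-z\notin U.
    \label{eq:z}
  \end{align}
\end{lem}

\begin{IEEEproof}
  Put $m:=\lceil(3/\delta)^{1/3}\rceil$.
  Then $3\le m\le2\delta^{-1/3}$, so $\dim U\le r=n/(64m)$ and $3n/m^3\le\delta n$.
  Let $n_0(\delta):=64m^{4q+1}$ with $q=m^{2m+4}$, and take $\mu$ from Theorem~\ref{theo:align}.
  The vectors $z\in\F^{\Mov(\mu)}$ with $z,\mu z\in U^\perp$ form a space of dimension at least $16r-2r>\dim U$.
  By Eq.~\eqref{eq:nofix}, the map $z\mapsto\mu z-z$ is injective on this space.
  Hence its image is not contained in $U$.
\end{IEEEproof}

\subsection{Quantum Codes}
The following theorem applies to every quantum code.
For a stabilizer code, it is the lower bound in Eq.~\eqref{eq:main}.

\begin{theo}
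  \label{theo:conv}
  Let $0<\delta\le1/9$ and $n\ge n_0(\delta)$.
  If a quantum code $\QU C\subset(\C^l)^{\otimes n}$ corrects $\lfloor\delta n\rfloor$ deletion errors, then $\pdim\QU C>\delta^{1/3}n/256$.
\end{theo}

\begin{IEEEproof}
  Suppose that $\pdim\QU C\le\delta^{1/3}n/256$, and write $\Pi=\sum_v\gamma_v\mat W_v$.
  Let $U\subset\F^n$ be spanned by both halves $a$ and $b$ of all $v=(a,b)$ with $\gamma_v\ne0$.
  Then $\dim U\le2\pdim\QU C$.
  Take $\mu:A\to A'$ and $z$ from Lemma~\ref{lem:use}.
  Let $t$ be the cost of $\mu$, and let $P$ and $P'$ be the complements of $A$ and $A'$.
  The code corrects $t$ deletion errors, since the receiver can delete further qudits.
  By Theorem~\ref{theo:KL}, each operator $\mat E_{a,b}:=\mat D_{P',b}^\dagger\mat D_{P,a}$ satisfies $\Pi\mat E_{a,b}\Pi=c_{a,b}\Pi$ for some $c_{a,b}\in\C$.

  We first show that some $c_{a,b}$ is nonzero, by a trace computation of the kind used for weight enumerators \cite{Rains}.
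  The map $\QU D_P$ sends $\mat W_v$ to $0$ unless $\supp v\subset A$.
  In that case, it gives $l^t$ times the same operator on the remaining qudits.
  Let $\mu$ act on both halves of $v$.
  The orthogonality of the operators $\mat W_v$ gives
  \begin{align*}
    \dim\QU C\cdot\sum_{a,b}|c_{a,b}|^2
    =\tr\big(\QU D_{P'}(\Pi)\,\QU D_P(\Pi)\big)
    =l^{n+t}\sum_{v:\ \supp v\subset A}\gamma_{\mu v}^*\gamma_v .
  \end{align*}
  If a term of the last sum is nonzero, then both halves of $v$ lie in $K(\mu)$.
  Since $\mu$ evades $U$, this implies $\mu v=v$, and the term equals $|\gamma_v|^2$.
  The term $v=0$ is positive.
  Hence some $\mat E=\mat E_{a,b}$ satisfies $\Pi\mat E\Pi=c\,\Pi$ with $c\ne0$.

  Since $z,\mu z\in U^\perp$, the operators $\mat X^z$ and $\mat X^{\mu z}$ commute with every $\mat W_v$ with $\gamma_v\ne0$, and thus with $\Pi$.
  Since $z\in\F^A$, we also have $\mat E\mat X^z=\mat X^{\mu z}\mat E$.
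  Therefore,
  \begin{align*}
    c\,\mat X^z\Pi=\Pi\mat E\mat X^z\Pi=\Pi\mat X^{\mu z}\mat E\Pi=c\,\mat X^{\mu z}\Pi .
  \end{align*}
  It follows that $\tr(\mat X^{z-\mu z}\Pi)=\dim\QU C\ne0$, i.e., $\gamma_{(\mu z-z,0)}\ne0$.
  Then $\mu z-z\in U$, which contradicts Eq.~\eqref{eq:z}.
\end{IEEEproof}

A single-qudit gate changes the Pauli dimension by little, as it does the stabilizer nullity of \cite{BCHK}.
This gives a bound on encoders.

\begin{coro}
  \label{coro:magic}
  Let $l$ be prime, $0<\delta\le1/9$, and $n\ge n_0(\delta)$.
  Suppose that a unitary circuit of Clifford gates and $g$ other single-qudit gates encodes $k$ qudits into a code of length $n$ that corrects $\lfloor\delta n\rfloor$ deletion errors.
  The other $n-k$ inputs are $\ket0$, and work qudits that start and end in $\ket0$ are allowed.
  Then
  \begin{align*}
    (n-k)+2g>\delta^{1/3}n/256 .
  \end{align*}
\end{coro}

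\begin{IEEEproof}
  With $p$ work qudits, the input space has Pauli dimension $n-k+p$, and the output space has Pauli dimension $\pdim\QU C+p$.
  A Clifford gate acts on the labels $v$ by an invertible linear map, so it preserves the Pauli dimension.
  A single-qudit gate maps $\mat W_v$ to a combination of operators $\mat W_{v'}$, where $v'$ and $v$ differ only at that qudit.
  Hence it increases the Pauli dimension by at most $2$.
  Thus $\pdim\QU C\le n-k+2g$, and Theorem~\ref{theo:conv} applies.
\end{IEEEproof}

\begin{rem}
  For $l=p^e$ with $p$ prime, one may also consider additive stabilizer codes, for which $S$ is only $\F_p$-linear.
  Their Pauli dimension is at most $e$ times their redundancy.
  Hence Theorem~\ref{theo:conv} bounds their redundancy from below by $\delta^{1/3}n/(256e)$.
\end{rem}

\subsection{Classical Affine Codes}
A classical code corrects $t$ deletions if no two distinct codewords have a common subsequence of length $n-t$.

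\begin{theo}
  \label{theo:affine}
  Let $0<\delta\le1/9$ and $n\ge n_0(\delta)$.
  Over any field, an affine code of length $n$ that corrects $\lfloor\delta n\rfloor$ deletions has redundancy greater than $\delta^{1/3}n/128$.
\end{theo}

\begin{IEEEproof}
  Suppose that $C=x_0+U^\perp$ has $\dim U\le\delta^{1/3}n/128$, and take $\mu$ and $z$ from Lemma~\ref{lem:use}.
  Define $\Phi:\F^n\times\F^n\to\F^A$ by $\Phi(x,y)_i:=x_i-y_{\mu(i)}$.
  For $u\in\F^A$, we have $u\cdot\Phi(x,y)=u\cdot x-(\mu u)\cdot y$.
  Hence the dual of $\Phi(U^\perp\times U^\perp)$ within $\F^A$ is $K(\mu)$.
  Every $u\in K(\mu)$ satisfies $u\cdot\Phi(x_0,x_0)=(u-\mu u)\cdot x_0=0$.
  Thus $\Phi(x_0,x_0)\in\Phi(U^\perp\times U^\perp)$, and there exist $x,y\in C$ with $\Phi(x,y)=0$.
  By Eq.~\eqref{eq:z}, $(x+z,y+\mu z)$ is another such pair of codewords.
  Since $\mu z\ne z$, one of the two pairs consists of distinct codewords.
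  They have a common subsequence of length $|A|\ge n-\lfloor\delta n\rfloor$.
\end{IEEEproof}

\section{Stabilizer Codes Attaining the Bound}
\label{sec:ach}
This section proves the upper bound in Eq.~\eqref{eq:main} and compares it with general codes.

\begin{theo}
  \label{theo:ach}
  For every $0<\delta\le1/9$ and all sufficiently large $n$, there is a stabilizer code of length $n$ and redundancy at most $11\delta^{1/3}n$ that corrects $\lfloor\delta n\rfloor$ deletion errors.
\end{theo}

To prove this theorem, we use two lemmas.
The first is the usual Gilbert--Varshamov argument \cite{CRSS}.

\begin{lem}
  \label{lem:ext}
  Let $S_0\subset\F^{2n}$ be isotropic, and let $\QU Y$ be a family of at most $l^h$ subsets of $\setint n$, each of size at most $N$.
  There is an isotropic $S\supset S_0$ with $\dim S\le\dim S_0+2N+h+1$ such that every stabilizer code of $S$ satisfies $\Pi\mat O\Pi\in\C\,\Pi$ for every operator $\mat O$ acting only on a member of $\QU Y$.
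\end{lem}

\begin{IEEEproof}
  Call $v$ {\it bad} for an isotropic $S$ if $v\in S^*\setminus S$ and $\supp v$ lies in a member of $\QU Y$.
  It suffices to find $S$ without bad vectors, by expanding $\mat O$ in the basis $\mat W_v$.
  At most $l^{2N+h}$ vectors are bad for $S_0$.
  If $v$ is bad for $S$, then a uniform $v'\in S^*$ satisfies $\langle v,v'\rangle=0$ with probability $1/l$.
  Hence, for some $v'\in S^*$, the isotropic space $S+\F v'$ has at most $1/l$ times as many bad vectors as $S$.
  After $\lfloor2N+h\rfloor+1$ such steps, none remains.
\end{IEEEproof}

The second lemma uses the buffers of \cite{CGHL} and the self-matching strings of \cite{HS}.
We say that an alignment $\mu$ is {\it realized} in a set $C\subset\F^n$ if there are $x,y\in C$ with $y_{\mu(i)}=x_i$ for all $i\in A$.

\begin{lem}
  \label{lem:marker}
  Let $m\ge11$ and $n\ge m^2$.
  There is a set $C\subset\F^n$, obtained by fixing at most $3n/m+m^2$ components, such that every alignment $\mu$ of cost $t$ that is realized in $C$ satisfies
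  \begin{align*}
    n-|\Fix(\mu)|\le2tm^2+n/m+m^2 .
  \end{align*}
\end{lem}

\begin{IEEEproof}
  Let $b:=\lfloor n/m^2\rfloor$ and $k:=\lceil b/m\rceil$.
  Give the $b$ $m^2$-blocks independent uniform labels in $\{0,1\}^{m-1}$.
  There are at most $\binom bk^2\le(\mathrm em)^{2k}$ increasing bijections between two sets of $k$ blocks.
  If such a bijection has no fixed point, its graph is a disjoint union of paths with $k$ edges in total, so it preserves the labels with probability $2^{-(m-1)k}$.
  Since $(\mathrm em)^2<2^{m-1}$, we can choose the labels so that no such bijection without fixed points preserves them.

  In each block, fix the positions $1,\dots,m$ to $0$; we call them the {\it buffer}.
  Fix the positions $m+1,2m+1,\dots,(m-1)m+1$ and $m^2$ to $1$, and fix the positions $m+2,\dots,2m$ to the label.
  Fix the positions after the last block to $1$.
  This defines $C$.
  Every interval of length $m$ other than a buffer contains a position fixed to $1$.

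  Let $\mu$ have cost $t$ and be realized by $x,y\in C$.
  Call a block {\it intact} if it lies in $A$ and $\mu$ is a translation on it.
  At most $t$ blocks contain a point outside $A$.
  For any other block that is not intact, a point outside $A'$ lies strictly between the images of two of its consecutive positions, and different blocks give different points.
  Thus at most $2t$ blocks are not intact.
  The buffer of an intact block is mapped to $m$ consecutive zeros of $y$, and hence to a buffer.
  Therefore an intact block is mapped onto a block with the same label.
  By the choice of the labels, at most $k-1<b/m$ intact blocks are moved.
  All other intact blocks lie in $\Fix(\mu)$, which gives the bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{theo:ach}]
  For $\delta\ge10^{-3}$, a one-dimensional code satisfies the bound.
  Assume that $\delta<10^{-3}$.
  Put $t:=\lfloor\delta n\rfloor$ and $m:=\lceil\delta^{-1/3}\rceil$, so that $11\le m\le1.1\delta^{-1/3}$.
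  Take $C$ from Lemma~\ref{lem:marker}, and let $S_0$ consist of all $(0,b)$ with $b$ supported on the fixed components.
  The span of $\{\ket x\mid x\in C\}$ is a stabilizer code of $S_0$.
  Let $\QU Y$ consist of the sets $\setint n\setminus\Fix(\mu)$, where $\mu$ has cost $t$ and is realized in $C$.
  Take $S$ from Lemma~\ref{lem:ext}, and let $\QU C$ be a stabilizer code of $S$ contained in this span.

  Consider $\mat E=\mat D_{P',b}^\dagger\mat D_{P,a}$ with $|P|=|P'|=t$, and let $\mu$ be the corresponding alignment.
  If $\mu$ is not realized in $C$, then $\bra y\mat E\ket x=0$ for all $x,y\in C$, so $\Pi\mat E\Pi=0$.
  Otherwise, $\mat E$ acts only on $\setint n\setminus\Fix(\mu)\in\QU Y$, so $\Pi\mat E\Pi\in\C\,\Pi$.
  By Theorem~\ref{theo:KL}, $\QU C$ corrects $t$ deletion errors.

  There are $\binom nt^2$ alignments of cost $t$.
  By Eq.~\eqref{eq:binom}, we may take $h=2\delta n\log_2(\mathrm e/\delta)\le0.23\,\delta^{1/3}n$.
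  Hence
  \begin{align*}
    \dim S\le\frac{5n}m+4tm^2+h+3m^2+1\le(5+4.84+0.23)\,\delta^{1/3}n+3m^2+1,
  \end{align*}
  which is at most $11\delta^{1/3}n$ for large $n$.
\end{IEEEproof}

We obtain the following by combining the results above.

\begin{coro}
  \label{coro:main}
  Fix a prime power $l$ and $0<\delta\le1/9$.
  Let $r_{\mathrm{stab}}$ and $r_{\mathrm{gen}}$ be the minimum redundancies of $\F_l$-linear stabilizer codes and of general quantum codes of length $n$ that correct a total of $\lfloor\delta n\rfloor$ insertion and deletion errors.
  For all sufficiently large $n$,
  \begin{align*}
    \tfrac1{256}\,\delta^{1/3}n<r_{\mathrm{stab}}\le11\,\delta^{1/3}n,\qquad
    r_{\mathrm{gen}}\le4\delta n\log_2(2\mathrm e/\delta)+1 .
  \end{align*}
  In particular, for $\delta\le10^{-7}$, the difference $r_{\mathrm{stab}}-r_{\mathrm{gen}}$ grows linearly in $n$.
\end{coro}

\begin{IEEEproof}
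  The bounds on $r_{\mathrm{stab}}$ follow from Theorems~\ref{theo:KL}, \ref{theo:conv}, and \ref{theo:ach}.
  For $t=\lfloor\delta n\rfloor$, the operators $\mat D_{P',b}^\dagger\mat D_{P,a}$ span a space that is closed under adjoints and contains the identity.
  Its dimension $D$ is at most $\binom nt^2l^{2t}$.
  Theorems~\ref{theo:KL} and \ref{theo:KLV} give $r_{\mathrm{gen}}\le2\log_lD+1$, and Eq.~\eqref{eq:binom} gives the stated bound.
  Finally, $4\delta\log_2(2\mathrm e/\delta)<\delta^{1/3}/256$ for $\delta\le10^{-7}$.
\end{IEEEproof}

\section{Quantum Insdel Distance of Stabilizer Codes}
\label{sec:dist}
This section shows that the cube-root law concerns recovery and not distance.
The quantum insdel distance \cite{NSN} of two states $\rho_1$ and $\rho_2$ is the minimum of $|P|+|P'|$ over all $P,P'$ with $\QU D_P(\rho_1)=\QU D_{P'}(\rho_2)$.
Let $d_{\min}(\QU C)$ be its minimum over all pairs of distinct states, pure or mixed, supported on $\QU C$.
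Then $d_{\min}(\QU C)>2t$ iff no two such states satisfy this equality with $|P|=|P'|=t$.

\begin{theo}
  \label{theo:dist}
  Let $0<\delta\le1/9$ and $\varepsilon:=24\delta\log_2(\mathrm e/\delta)$.
  For all sufficiently large $n$, there is a stabilizer code $\QU C$ of length $n$ with redundancy at most $\varepsilon n$ and $d_{\min}(\QU C)>2\lfloor\delta n\rfloor$.
  If $(256\varepsilon)^3\le1/9$, this code does not correct $\lfloor(256\varepsilon)^3n\rfloor$ deletion errors.
\end{theo}

\begin{IEEEproof}
  Put $t:=\lfloor\delta n\rfloor$, $h:=\lceil2\log_l\binom nt\rceil$, $k:=4t+h+2$, and $N:=2k+h+2$.
  Call an alignment of cost $t$ {\it long} if $|\Mov(\mu)|\ge N$, and {\it short} otherwise.
  Choose $u_1,\dots,u_k$ independently and uniformly from $\F^n$.
  Then choose $v_1,\dots,v_k$ independently and uniformly from the dual of their span.
  The span $S_0$ of all $(u_i,0)$ and $(0,v_j)$ is isotropic.

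  Fix a long $\mu$, and extend it to $\F^n$ by $\mu u:=\mu(u|_A)$.
  By Eq.~\eqref{eq:nofix}, the map $u\mapsto\alpha u+\beta\mu u$ has rank at least $N$ for every $(\alpha,\beta)\neq(0,0)$.
  Hence each nontrivial linear combination of the $2k$ vectors $u_i,\mu u_i$ vanishes with probability at most $l^{-N}$.
  These vectors are therefore dependent with probability at most $l^{2k-N}=l^{-h-2}$.
  If they are independent, the $k\times k$ matrix $((\mu u_i)\cdot v_j)$ is uniformly distributed.
  At most $l^{4tk}$ matrices have rank at most $2t$, so this event has probability at most $l^{4tk-k^2}\le l^{-h-2}$.
  There are at most $l^h$ alignments of cost $t$.
  Thus we can fix the vectors so that the rank exceeds $2t$ for every long $\mu$.

  Restricting a bilinear form to a subspace of codimension at most $t$ on each side lowers its rank by at most $2t$.
  Hence, for every long $\mu$, there are $u\in\F^A$ and $v\in\F^{A'}$ with $(u,0),(0,v)\in S_0$ and $(\mu u)\cdot v\neq0$.
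  After scaling $u$, we have $\chi((\mu u)\cdot v)\ne1$.

  Apply Lemma~\ref{lem:ext} to $S_0$ and the sets $\setint n\setminus\Fix(\mu)$ for short $\mu$, which have size at most $N+t$.
  Let $\QU C$ be a resulting code.
  Its redundancy is at most $2k+2(N+t)+h+1=26t+9h+17$.
  By Eq.~\eqref{eq:binom}, this is at most $\varepsilon n$ for large $n$.

  Suppose that code states satisfy $\QU D_P(\rho_1)=\QU D_{P'}(\rho_2)=:\sigma$ with $|P|=|P'|=t$, and let $\mu$ be the corresponding alignment.
  If $\mu$ is long, take $u$ and $v$ as above.
  The operators $\mat X^u$ and $\mat Z^v$ act as scalars on $\QU C$, and they act trivially on $P$ and $P'$, respectively.
  Hence they induce two operators on the remaining $n-t$ qudits that act as nonzero scalars on the support of $\sigma$.
  These two operators commute only up to a factor different from $1$, which is impossible.
  Thus $\mu$ is short.
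  Tracing out the moved positions shows that $\rho_1$ and $\rho_2$ have the same reduced state on $\Fix(\mu)$.
  By Lemma~\ref{lem:ext} and the Knill--Laflamme condition \cite{KL}, $\QU C$ corrects the erasure of the other positions.
  Hence $\rho_1=\rho_2$, and $d_{\min}(\QU C)>2t$.

  The last statement follows from Theorem~\ref{theo:conv} with $(256\varepsilon)^3$ in place of $\delta$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:concl}
We showed that long $\F_l$-linear stabilizer codes need redundancy of order $\delta^{1/3}n$ to correct a small fixed fraction $\delta$ of insertion and deletion errors exactly, and that this redundancy suffices.
The same lower bound holds for classical affine codes.
General quantum codes need only $O(\delta\log(1/\delta))n$, and so do stabilizer codes when only a large quantum insdel distance is required.

Several questions remain.
We did not optimize the constants in Eq.~\eqref{eq:main}, and the codes of Theorem~\ref{theo:ach} are not given with an efficient decoder.
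Our threshold $n_0(\delta)$ is doubly exponential in $\delta^{-1/3}\log(1/\delta)$, so the lower bound says nothing about short codes or about $t\le n^{1-c}$ errors for a fixed $c>0$.
It also does not apply to approximate correction.
Future work includes finding the best constant, and finding the smallest length at which the cube-root law sets in.

\end{document}
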